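# Action learners against strategy learners in extensive form games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an extensive form game, cumulative proportional reinforcement (CPR) can be applied to actions or to whole strategies. This paper lets each player use either version. In a finite two-player game of perfect information, with positive generic payoffs and no chance moves, play converges almost surely to a single path. The paths that occur with positive probability are characterized exactly: the subgame perfect path for two action learners (as was known), all pure Nash paths for two strategy learners, and an intermediate set, given by a backward recursion, for one learner of each kind. With three players convergence can fail: there is a generic game in which one strategy learner and two action learners cycle forever with positive probability.

**Key Words:** learning, Pólya urn, reinforcement, incredible threat, subgame perfect equilibrium.

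## 1 Introduction

Laslier and Walliser (2002, henceforth LW) distinguish two uses of the CPR rule in a game tree. An *action learner* reinforces the moves she actually made. A *strategy learner* draws a complete plan and reinforces all of it, including the parts that were never tested. LW show that action learners reach the subgame perfect path of a generic perfect information game. For strategy learners they observe that the results of Laslier, Topol and Walliser (2001) leave non-strict equilibria undecided, and in a tree most equilibria are non-strict.

The present paper asks what happens when the two kinds of learner meet. For two players, positive generic payoffs and no chance moves, Theorem 1 gives a complete answer. Play converges almost surely whatever the pair of rules. Its possible limits are the outcomes of the pure profiles in which an action learner is rational at all her nodes, and a strategy learner is rational at those her opponent's strategy does not exclude. The theorem covers two strategy learners as well, so it also settles the two-player cases left open by LW.

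The restriction to two players cannot be dropped. Theorem 2 gives a generic game with three players and ten outcomes in which changing the rule of one player, from actions to strategies, turns almost sure convergence into endless cycling with positive probability.

Earlier convergence results for reinforcement in trees, such as Jehiel and Samet (2005) and Pak and Xu (2016), concern valuations of actions. For CPR on strategies, also known as the rule of Erev and Roth (1998), Beggs (2005) obtains iterated elimination of strictly dominated strategies and convergence in certain constant-sum games. Hopkins and Posch (2005) exclude convergence to linearly unstable rest points, including those on the boundary. The closest work is that of Cressman and Schlag (1998) on the deterministic replicator dynamic in generic perfect information games. They obtain convergence to Nash equilibrium and find that backward induction need not be selected. The case of two strategy learners below is a stochastic counterpart of their result. It does not follow by the usual stochastic approximation theorems, since these allow a process to wander within a continuum of rest points. I know of no earlier analysis of the mixed case.

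The proofs write the logarithm of an index as a weighted sum of expected payoffs plus a convergent error. Martingale estimates of this kind are familiar from urn theory and from Beggs (2005). The representation itself parallels the exponential form of the replicator dynamic in Hofbauer, Sorin and Viossat (2009). The cycle of Theorem 2 has geometrically lengthening phases, as in Gaunersdorfer and Hofbauer (1995). It is driven by correlation between one player's choices at different nodes, whose role in evolutionary dynamics is discussed by Cressman (2003).

## 2 Game and learning assumptions

The stage game is a finite tree with root $n_0$, perfect information and no chance moves. An action is identified with the node it leads to. At a non-terminal node $n$, player $I(n)$ chooses in the set $A(n)$ of children of $n$. The subgame at $n$ is $G(n)$. Terminal nodes are called outcomes. Payoffs satisfy $0<\underline u\le u_i(z)\le\bar u$, and they are generic: $u_i(z)\ne u_i(z')$ whenever $z\ne z'$.

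A strategy of player $i$ selects an action at each of her nodes. It *allows* $n$ if it selects the action toward $n$ at each of her nodes on the path to $n$.

The game is played at periods $t=1,2,\dots$ Each player is of one of two kinds.

- An *a-learner* keeps an index $v_t(c)$ for each of her actions. At node $n$ she chooses $c$ with probability $v_t(c)/V_t(n)$, where $V_t(n)=\sum_{c\in A(n)}v_t(c)$. Her payoff is added to the index of every action she played.
- An *s-learner* $i$ keeps an index $v_t(s)$ for each of her strategies. She chooses $s$ with probability $x_t(s)=v_t(s)/V^i_t$, where $V^i_t=\sum_s v_t(s)$. Her payoff is added to the index of that strategy.

These are the a-CPR and s-CPR rules of LW. Initial indices are arbitrary positive numbers, and draws are independent given the past. Note that $V_t^i$ is of order $t$.

Given the history before period $t$, let $\pi^i_t(n)$ be the probability that the choices of player $i$ allow $n$. Put
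$$\pi^{-i}_t(n)=\prod_{j\ne i}\pi^j_t(n),\qquad \pi_t(n)=\prod_j\pi^j_t(n),\qquad p_t(c)=\frac{\pi_t(c)}{\pi_t(n)}\quad(c\in A(n)).$$
Let $w^i_t(n)$ be the expected payoff of $i$ conditional on reaching $n$. The expected payoff of a strategy $s$ of player $i$ is
$$U_t(s)=\sum_{z\text{ allowed by }s}u_i(z)\,\pi^{-i}_t(z).$$

## 3 Sustainable outcomes

In this section and in Theorem 1 there are two players, and $j$ denotes the opponent of $i$.

**Definition.** A pure profile $(s_1,s_2)$ is *sustainable* if each $s_i$ is a best reply to $s_j$ in $G(n)$

- at every node $n$ of player $i$, when $i$ is an a-learner;
- at every node $n$ of player $i$ allowed by $s_j$, when $i$ is an s-learner.

Let $E(n)$ be the set of outcomes of sustainable profiles of $G(n)$, and let $E=E(n_0)$. Every sustainable profile is a Nash equilibrium, and the subgame perfect equilibrium is always sustainable. Turning an a-learner into an s-learner can only enlarge $E$.

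Let $m_i(n)$ be the backward induction value of $G(n)$ when $i$ maximizes $u_i$ and $j$ minimizes it.

**Claim 1** *For an outcome $z$, $E(z)=\{z\}$. If $I(n)=i$ and $z$ lies in $G(c)$ with $c\in A(n)$, then $z\in E(n)$ if and only if $z\in E(c)$ and, for every other $b\in A(n)$,*
$$u_i(z)\ \ge\ \begin{cases}m_i(b)&\text{if $j$ is an s-learner,}\\[2pt] \min_{z'\in E(b)}u_i(z')&\text{if $j$ is an a-learner.}\end{cases}$$
*For two a-learners, $E$ consists of the subgame perfect outcome. For two s-learners, $E$ is the set of outcomes of pure Nash equilibria.*

**Proof.** Consider a profile selecting $c$ at $n$. To be sustainable it must be sustainable in $G(c)$, make $c$ optimal for $i$, and satisfy the definition in each other $G(b)$.

If $j$ is an a-learner, the last requirement says that the profile is sustainable in $G(b)$. If $j$ is an s-learner, it constrains only $i$, who must best reply in $G(b)$. She then gets at least $m_i(b)$ there, and exactly $m_i(b)$ under the backward induction solution of the zero-sum game.

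This gives the recursion. With the thresholds $m_i(b)$ for both players, it says that every departure from the path can be deterred, which characterizes pure Nash outcomes. **QED**

Take the example of LW. Player 1 either stops, with payoffs $(3,3)$, or lets player 2 choose between $(1,1)$ and $(4,2)$. The subgame perfect outcome is $(4,2)$. The outcome $(3,3)$ is sustainable exactly when player 2 is an s-learner. She can thus keep up an incredible threat, because her opponent's behavior excludes the node where it would be tested.

This need not benefit her. If $(3,3)$ is replaced by $(3,\tfrac32)$, stopping remains sustainable although both players prefer $(4,2)$.

## 4 Convergence results

**Theorem 1** *Consider a two-player game as in Section 2, each player being either an a-learner or an s-learner.*

*(a) Almost surely there is an outcome $Z\in E$ such that $\pi_t(Z)$ and the empirical frequency of $Z$ tend to 1.*

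*(b) Almost surely the mixed strategy of each s-learner converges, and the support of its limit is the set of all her strategies that allow $Z$.*

*(c) Every $z\in E$ is equal to $Z$ with positive probability.*

In the example of LW, if player 2 is an s-learner, then with positive probability play converges to $(3,3)$ and her weakly dominated strategy keeps a positive limiting weight.

### 4.1 Growth of the indices

The first lemma holds for any number of players.

**Lemma 1** *Let $(X_t)_{t\ge t_0}$ be a positive adapted process whose increments $\Delta_t$ lie in $\{0\}\cup[\underline u,\bar u]$ and have conditional means $e_t$. Define the errors $\xi_t,\zeta_t$ by*
$$\log X_t=\log X_{t_0}+\sum_{t_0\le r<t}\frac{e_r}{X_r}+\xi_t,\qquad X_t=e^{\zeta_t}\Big(X_{t_0}+\sum_{t_0\le r<t}e_r\Big).\tag{1}$$
*Almost surely $\xi_t$ converges and $\zeta_t$ is bounded. For each $\eta>0$, the probability, given the past at $t_0$, that $|\xi_t|,|\zeta_t|\le\eta$ for all $t$ tends to 1 uniformly as $X_{t_0}\to\infty$.*

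**Proof.** Each nonzero increment is at least $\underline u$. Hence, surely,
$$\sum_r(\Delta_r/X_r)^2\le\bar u^2\sum_{k\ge0}(X_{t_0}+k\underline u)^{-2},$$
and this bound tends to 0 as $X_{t_0}\to\infty$. It also bounds the variance of the martingale $\sum_r(\Delta_r-e_r)/X_r$. Since $0\le y-\log(1+y)\le y^2/2$ for $y\ge 0$, martingale convergence and Doob's inequality give the assertions about $\xi$.

Let $\xi^*=\sup_t|\xi_t|$. The increment of $X_te^{-\xi_t}$ is $X_te^{-\xi_t}(e^{e_t/X_t}-1)$, which lies between $e_te^{-\xi^*}$ and $e_te^{\xi^*+\bar u/X_{t_0}}$. Summing gives $|\zeta_t|\le2\xi^*+\bar u/X_{t_0}$. **QED**

For a strategy $s$ of an s-learner $i$, this gives
$$\log v_t(s)=\log v_{t_0}(s)+\sum_{t_0\le r<t}U_r(s)/V^i_r+\xi_t(s).\tag{2}$$
At a node $n$ of an a-learner $i$, put $\gamma_t(n)=\pi_t(n)/V_t(n)$ and $\Gamma_t(n)=\sum_{t_0\le r<t}\gamma_r(n)$. For $c\in A(n)$,
$$\log v_t(c)=\log v_{t_0}(c)+\sum_{t_0\le r<t}\gamma_r(n)\,w^i_r(c)+\xi_t(c).\tag{3}$$
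The same formula holds for $V_t(n)$, with $w^i_r(n)$ in place of $w_r^i(c)$.

In Sections 4.2 and 4.3, $t_0=1$. We fix a sample path on which Lemma 1 holds for the finitely many processes considered, and constants may depend on that path. With $\beta=\underline u/\bar u$, equation (2) gives
$$x_t(s)\ge t^{\beta-1}/C.\tag{4}$$

Call a sequence $(a_t)$ *negligible* if $\sum_t|a_t|/t<\infty$. By Kronecker's lemma, its partial sums are then $o(t)$. A node $n$ is *light for $i$* if $\pi^i_t(n)$ is negligible, and *heavy for $i$* otherwise. For an s-learner $i$, put
$$Q^i_t(n)=\sum_{r<t}\pi^j_r(n)/V^i_r .$$
This tends to infinity if $n$ is heavy for $j$, and converges otherwise. By (2),
$$\log v_t(s)=\sum_{z\text{ allowed by }s}u_i(z)\,Q^i_t(z)+\text{a convergent term}.\tag{5}$$

### 4.2 Two strategy learners

**Lemma 2** *With two s-learners, the nodes that are heavy for both players form a single path from the root to an outcome.*

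**Proof.** Let $T$ be this set of nodes. It contains the root, the predecessors of its nodes, and at least one child of each of its non-terminal nodes. So $T$ is itself a game tree. Let $z(n)$ be its backward induction outcome from $n$. A child of $n\in T$ that lies outside $T$ is light for $I(n)$.

Call a strategy *internal* if it selects a child in $T$ at each of its owner's nodes in $T$ that it allows. The total probability $\ell_t$ of a player's non-internal strategies is negligible. If $s$ is internal for $i$, any outcome outside $T$ that it allows is light for $j$. Hence the sum in (5) may be restricted to $T$, with a bounded error.

Define $W^i_t$ on $T$ as follows. At outcomes, $W^i_t(z)=u_i(z)Q^i_t(z)$. At nodes of $i$, take the maximum over the children in $T$. At nodes of $j$, take their sum. Then $W^i_t(n)$ is the largest contribution that $G(n)$ can make to the restricted sum, for an internal strategy allowing $n$. We show by backward induction on $T$ that, for both players,
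$$W^i_t(n)\sim u_i(z(n))\,Q^i_t(n).\tag{6}$$

This is clear at outcomes. Let $I(n)=i$, and let $a$ be the child leading to $z(n)$. Since $Q^i_t(c)=Q^i_t(n)$ for every child $c$, (6) holds for $i$.

Let $b\ne a$ be another child in $T$. By genericity there is $\delta>0$ such that $W^i_t(a)-W^i_t(b)\ge\delta Q^i_t(n)$ for large $t$. Take an internal strategy allowing $b$, and modify it within $G(n)$ so that it attains $W^i_t(a)$. The modified strategy still allows $n$. Comparing the two indices and summing over strategies gives
$$\pi^i_t(b)\le Ce^{-\delta Q^i_t(n)}\pi^i_t(n)+\ell_t.\tag{7}$$
Both $Q^i_t(n)$ and $Q^j_t(n)$ tend to infinity, so $Q^j_t(b)=o(Q^j_t(n))$. Children outside $T$ contribute a bounded amount to $Q_t^j(n)$. Thus $Q^j_t(a)\sim Q^j_t(n)$, and (6) holds for $j$ too.

Suppose now that $T$ branches. Let $n$ be the branching node closest to the root, and let $i=I(n)$. Every action of $j$ that leaves the path to $n$ is light for $j$, so $1-\pi^j_t(n)$ is negligible. Consequently $Q^i_t(n)\ge(\log t)/\bar u-C$. Then (7) makes $b$ light for $i$, although $b\in T$. This is a contradiction. **QED**

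### 4.3 One learner of each kind

Let player 1 be an s-learner and player 2 an a-learner. Let $T$ now be the set of nodes heavy for player 2. It contains every child of its player 1 nodes, and at least one child of each of its player 2 nodes. For $n\in T$, let $z(n)$ be player 1's favorite outcome in $T\cap G(n)$.

**Lemma 3** *Each node $n\in T$ of player 2 has exactly one child in $T$, and $u_2(z(n))\ge m_2(b)$ for all $b\in A(n)$.*

**Proof.** *Step 1.* Let $n\in T$ belong to player 1, and suppose that $T$ branches at no node of player 2 in $G(n)$. A strategy $s$ allowing $n$ allows exactly one outcome $z_s\in T\cap G(n)$, and $\pi^2_t(n)-\pi^2_t(z_s)$ is negligible. So $G(n)$ contributes $u_1(z_s)Q^1_t(n)+O(1)$ to (5). If $z_s\ne z(n)$, modifying $s$ within $G(n)$ therefore multiplies its index by a factor tending to infinity. Hence $p_t(c)\to1$ for the child $c$ leading to $z(n)$.

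*Step 2.* Let $Y_t(n)$ be 1 plus the payoffs that player 2 collected before $t$ in plays through $n$. Her indices and their totals differ from the corresponding $Y_t$ by constants. By (1), $Y_t(n)$ is of the order of $1+\sum_{r<t}\pi_r(n)$. By (4), it tends to infinity if $n\in T$.

Fix a node $n\in T$ of player 2, and write $\Gamma_t=\Gamma_t(n)$. Since $\log V_t(n)\le\bar u\Gamma_t+C$, we have $\Gamma_t\to\infty$. Let $z\in T\cap G(n)$ be an outcome such that, at each node of player 1 between $n$ and $z$, the probability of moving toward $z$ tends to 1. We claim that
$$\log Y_t(z)\sim u_2(z)\Gamma_t\qquad\text{and}\qquad\liminf_t\frac{\log V_t(n)}{\Gamma_t}\le u_2(z).\tag{8}$$

For consecutive nodes $n',c$ on the path from $n$ to $z$, we have $p_t(c)\sim Y_t(c)/Y_t(n')$. At a node of player 2 this is her decision rule. At a node of player 1 both sides tend to 1. Multiplying along the path,
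$$\frac{\pi^2_t(z)}{\pi^2_t(n)}\sim\frac{\pi_t(z)}{\pi_t(n)}\sim\frac{Y_t(z)}{V_t(n)}.\tag{9}$$
Thus $\pi_t(z)/Y_t(z)\sim\gamma_t(n)$, and Lemma 1 applied to $Y_t(z)$ gives the first half of (8).

If the second half fails, then $Y_t(z)\le V_t(n)^{1-\delta}$ for some $\delta>0$ and all large $t$. Put $B_t=\sum_{r\le t}\pi^2_r(n)r^{\beta-1}$. Then $B_t\le Ct^\beta$, and $V_t(n)\ge B_t/C$ by (1) and (4). Now (9) yields
$$\frac{\pi^2_t(z)}t\le C\,\frac{\pi^2_t(n)}{t\,B_t^{\delta}}\le C'\,\frac{B_t-B_{t-1}}{B_t^{1+\delta}}.$$
The right side is summable, which contradicts $z\in T$. This proves (8).

*Step 3.* Suppose that $T$ branches at some node of player 2, and take a lowest such node $n$. Let $a,b\in T$ be two of its children, with $u_2(z(a))>u_2(z(b))$. By Step 1, (8) applies to both $z(a)$ and $z(b)$. Its first half for $z(a)$ gives $\liminf\log V_t(n)/\Gamma_t\ge u_2(z(a))$. This contradicts its second half for $z(b)$. So $T$ branches at no node of player 2.

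*Step 4.* It follows that $1-\pi^2_t(n)$ is negligible for every $n\in T$. Each strategy $s$ of player 1 allows a unique outcome $z_s\in T$, and (5) becomes
$$\log v_t(s)=u_1(z_s)\sum_{r<t}1/V^1_r+\text{a convergent term}.\tag{10}$$
All ratios $v_t(s)/v_t(s')$ therefore converge in $[0,\infty]$. Hence $p_t(c)$ converges for every action $c$ of player 1, inside or outside $T$.

We show by backward induction that, whenever $\sum_t\pi_t(n)=\infty$, the payoff $w^2_t(n)$ has a limit $w(n)\ge m_2(n)$. This is clear at outcomes.

At a node of player 1, the induction hypothesis applies to every child with positive limiting probability, and $w(n)$ is an average of their limits.

At a node of player 2, $\Gamma_t(n)\to\infty$. By (3) every $v_t(c)$ tends to infinity, so the hypothesis applies to every child. Using (3) again, $\log v_t(c)/\Gamma_t(n)\to w(c)$. Hence $w^2_t(n)$ and $\log V_t(n)/\Gamma_t(n)$ both tend to $\max_c w(c)$. This completes the induction.

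For a node $n\in T$ of player 2, (8) applied to $z(n)$ now gives $u_2(z(n))\ge\max_cw(c)\ge m_2(b)$ for all $b\in A(n)$. **QED**

### 4.4 Proof of Theorem 1 (a) and (b)

Once $\pi_t(Z)\to1$ is known, convergence of the frequency follows from the martingale law of large numbers.

*Two a-learners.* Theorem 1 of LW states that the probability of the subgame perfect path tends to 1 almost surely. This proves all three parts in this case.

*Two s-learners.* Let $Z$ be the end of the path in Lemma 2. Then $1-\pi^i_t(Z)$ is negligible for both players. By (1), strategies that do not allow $Z$ have indices $o(t)$, so $\pi_t(Z)\to1$. For strategies that allow $Z$, $U_t(s)-u_i(Z)$ is negligible. By (2), the ratios of their indices have positive finite limits. This proves (b).

Let $b$ be an action of $i$ that leaves the path to $Z$. Consider a strategy that follows the path, moves to $b$, and then guarantees $m_i(b)$. It has $U_t(s)\ge m_i(b)-o(1)$. If $m_i(b)>u_i(Z)$, then by (2) its index would outgrow those of the strategies allowing $Z$, contradicting (b). So $Z\in E$ by Claim 1.

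*One learner of each kind.* Put $Z=z(n_0)$. Equation (10) gives (b), and in particular $\pi^1_t(Z)\to1$. Since $1-\pi^2_t(Z)$ is negligible, $\sum_{r<t}(1-\pi_r(Z))=o(t)$. By (1), player 2's actions leaving the path have indices $o(t)$, while those on the path have indices of order $t$. So $\pi_t(Z)\to1$.

Finally, $z(n)\in E(n)$ for all $n\in T$, by backward induction and Claim 1. At a node of player 1, use $u_1(z(n))\ge u_1(z(b))$ with $z(b)\in E(b)$. At a node of player 2, use Lemma 3. **QED**

### 4.5 Proof of Theorem 1 (c)

The next lemma holds for any number of players. Quantities with subscript $\sigma$ are computed under the profile $\sigma$.

**Lemma 4** *Fix $\eta>0$ and a completely mixed profile $\sigma$, consisting of mixed strategies for s-learners and behavioral strategies for a-learners. For all large $t_0$, the following event has positive probability:*

- *each $v_{t_0}(s)/t_0$ is within a factor $e^\eta$ of $\sigma(s)U_\sigma(s)$;*
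- *each $v_{t_0}(c)/t_0$, for an action $c$ of an a-learner $i$, is within a factor $e^\eta$ of $\pi_\sigma(c)w^i_\sigma(c)$;*
- *from $t_0$ on, the errors in (1), for all indices and their totals, are at most $\eta$ in absolute value.*

**Proof.** The law of large numbers for independent plays of $\sigma$ provides a finite history with the first two properties. Every finite history has positive probability under the learning process. All indices at $t_0$ are then of order $t_0$, so Lemma 1 gives the third property with probability close to 1. **QED**

Fix a sustainable profile $s^*$ with outcome $z$. We work on the event of Lemma 4, with $\eta=1$ and a suitable $\sigma$. We take $t_0$ so large that $V^i_t\le2\bar ut$ and $V_t(n)\le 2\bar u t$ for $t\ge t_0$. Unsubscripted constants now depend only on the game.

*Two s-learners.* Let $\sigma$ give probability $\varepsilon$ to each strategy other than $s_i^*$, and put $\ell_t=2-\pi^1_t(z)-\pi^2_t(z)$. By genericity there is $\delta>0$ such that, when $x_t(s_j^*)\ge1-\delta$, each strategy of $i$ that does not allow $z$ earns at least $\delta$ less than $s_i^*$.

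Suppose that this condition has held for both players at all periods from $t_0$ to $t-1$. Then (2) gives
$$\ell_r\le C\varepsilon(r/t_0)^{-\delta/(2\bar u)}\quad(t_0\le r\le t),\qquad\text{so}\qquad\sum_{t_0\le r<t}\ell_r/V^i_r\le C\varepsilon.$$
A strategy allowing $z$ earns at most $2\bar u\ell_r$ more than $s_i^*$ at period $r$. By (2), $x_t(s)\le C\varepsilon$ for every $s\ne s^*_i$. For small $\varepsilon$ the condition thus holds at $t$, hence forever, and $\ell_t\to0$.

*One learner of each kind.* Let player 1 be the s-learner, and let $T$ be the set of nodes allowed by $s_2^*$. For $n\in T$, obtain $s^n$ from $s_1^*$ by making only the changes needed to allow $n$.

Under $\sigma$, let player 1 give each $s$ a weight proportional to $\varepsilon^{k(s)}$, where $k(s)$ counts the nodes at which $s$ differs from $s_1^*$. Among the strategies allowing $n$, $s^n$ is the unique minimizer of $k$. Let player 2 give probability $\varepsilon'$ to each action not prescribed by $s_2^*$. Let $\ell_t$ be the sum of $p_t(b)$ over her unprescribed actions at nodes of $T$.

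Suppose that $\ell_r\le\varepsilon$ for $t_0\le r<t$, and that $\sum_{t_0\le r<t}\ell_r/V^1_r\le1$. If $s\ne s^n$ allows $n\in T$, sustainability gives $U_r(s)-U_r(s^n)\le2\bar u\ell_r$. By (2), $x_r(s)\le C\varepsilon\,x_r(s^n)$ up to time $t$. So, conditional on reaching $n$, player 1 follows $s_1^*$ in $G(n)$ with probability at least $1-C\varepsilon$.

Let $n\in T$ belong to player 2, with prescribed action $a$, and let $b$ be another action. Sustainability and genericity give $\delta>0$ such that, for small $\varepsilon$, $w^2_r(b)\le w^2_r(a)-\delta$ for $t_0\le r<t$. By (3),
$$p_t(b)\le C\varepsilon'e^{-\delta\Gamma_t(n)}.$$
Moreover $\pi^2_r(n)\ge1/2$, and (2) gives $\pi^1_r(n)\ge(r/t_0)^{\beta/2-1}/C_\varepsilon$, with $C_\varepsilon$ independent of $\varepsilon'$ and $t_0$. Both formulas in (1), applied to $V_t(n)$, then yield
$$e^{\bar u\Gamma_t(n)}\ge\frac{V_t(n)}{e\,V_{t_0}(n)}\ge\frac{(t/t_0)^{\beta/2}}{C'_\varepsilon}.$$
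Hence $\ell_t\le C''_\varepsilon\,\varepsilon'(t/t_0)^{-\delta'}$ for some $\delta'>0$.

Choose $\varepsilon$ small, and then $\varepsilon'$ small. The two suppositions hold forever by induction, and $\ell_t\to0$. Each strategy of player 1 that does not allow $z$ eventually earns a fixed amount less than $s_1^*$, so its probability tends to 0 by (2). Thus $Z=z$. **QED**

## 5 A cycle with three players

At the root, player 1 chooses a branch $X\in\{L,R\}$. Each branch is a chain of four nodes:

- at $X_1$, player 3 stops, with outcome $o_X$, or continues;
- at $X_2$, player 2 stops, with outcome $h_X$, or continues;
- at $X_3$, player 1 stops, with outcome $g_X$, or continues;
- at $X_4$, player 3 chooses between the outcomes $y_X^-$ and $y_X^+$.

Payoffs are $u_i=1+\varepsilon f_i$, where:

| | $o_L$ | $h_L$ | $g_L$ | $y_L^-$ | $y_L^+$ | $o_R$ | $h_R$ | $g_R$ | $y_R^-$ | $y_R^+$ |
|---|---|---|---|---|---|---|---|---|---|---|
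| $f_1$ | 6 | 9 | 4 | 3 | 5 | 7 | 8 | 1 | 0 | 2 |
| $f_2$ | 4 | 2 | 3 | 0 | 1 | 9 | 7 | 8 | 5 | 6 |
| $f_3$ | 1 | 0 | 2 | 3 | 4 | 6 | 5 | 7 | 8 | 9 |

The game is generic, and three a-learners converge to its subgame perfect outcome $o_R$.

**Theorem 2** *Let $\varepsilon>0$ be small enough. Let players 1 and 2 be a-learners and player 3 an s-learner. For any positive initial indices, with positive probability, both the probability and the empirical frequency of branch $L$ have lower limit 0 and upper limit 1.*

The proof is in the appendix. The nodes $L_4$ and $R_4$ are visited too rarely for player 3 to learn there. Her choice at each of them can therefore stay correlated with her choice in the other branch. Whenever she changes her behavior in the branch being played, she also changes it at the bottom of the other one. The a-learners do learn from rare visits, and they adapt. When play returns to that branch, player 3 finds it changed and must change again.

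Theorem 2 needs two a-learners. Games with three or more players and at most one a-learner are not treated here.

## A Appendix: proof of Theorem 2

Throughout, $Y$ denotes the branch other than $X$.

### A.1 Learning speeds

**Lemma 5** *Given $\delta>0$, take $\varepsilon$ and $\eta$ small enough, independently of $\sigma$, and then $t_0$ large. On the event of Lemma 4, $t/V_t^3$ and $t\gamma_t(n)$ are within $\delta$ of 1, for all $t\ge t_0$ and all nodes $n$ of players 1 and 2.*

**Proof.** All payoffs lie in $[1,1+9\varepsilon]$, which settles $V^3_t$. Proceed down the tree, assuming $t\gamma_t\le2$ at the a-learners' nodes above $n$. By (2) and (3),
$$|\log\pi_t(n)-\log\pi_r(n)|\le C\varepsilon\log(t/r)+C\eta\qquad(t_0\le r\le t).$$
By Lemma 4 and (1),
$$V_t(n)=e^{O(\varepsilon+\eta)}\Big(t_0\pi_{t_0}(n)+\sum_{t_0\le r<t}\pi_r(n)\Big).$$
Divide by $\pi_t(n)$. For small $|\alpha|$, comparison with an integral gives, uniformly in $t$,
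$$t_0(t/t_0)^\alpha+\sum_{t_0\le r<t}(t/r)^\alpha=t\big(1+O(|\alpha|+1/t_0)\big).$$
Taking $\alpha=\pm C\varepsilon$ proves the lemma. **QED**

### A.2 Scores

Call a strategy of player 3 *standard* if it selects $y_R^+$ exactly when it continues at $L_1$, and $y_L^+$ exactly when it stops at $R_1$. We use Lemma 4 with the following profile $\sigma$, where $d_0$ is large and $\rho$ is small.

- The log-odds are $d_0$ for $L$ at the root, $d_0$ for continuing at each $X_2$, and $-d_0$ for continuing at each $X_3$.
- A strategy of player 3 that continues at $k$ of the nodes $L_1,R_1$ has weight proportional to $e^{kd_0}$ if it is standard, and to $\rho e^{kd_0}$ otherwise.

Define *scores* $\lambda_X=-\lambda_Y$, $\nu_X$, $\mu_X$, $\kappa_X$ by the following table.

| score | node | value at $t_0$ | increment at period $t$ |
|---|---|---|---|
| $\lambda_L$ | root | $d_0$ | $\gamma_t(n_0)\,[w^1_t(L_1)-w^1_t(R_1)]$ |
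| $\nu_X$ | $X_1$ | $d_0$ | $\varepsilon\,[\pi^{-3}_t(g_X)-\pi^{-3}_t(h_X)]/V^3_t$ |
| $\mu_X$ | $X_2$ | $d_0$ | $\gamma_t(X_2)\,[w^2_t(X_3)-u_2(h_X)]$ |
| $\kappa_X$ | $X_3$ | $-d_0$ | $\gamma_t(X_3)\,[w^1_t(X_4)-u_1(g_X)]$ |

From now on, period $t$ is given the duration $\varepsilon/t$. The *slope* of a score is its increment divided by this duration. All slopes are at most 10 in absolute value.

By (3), for small $\varepsilon$ and $\eta$, the scores $\lambda_X,\mu_X,\kappa_X$ are within 1 of the true log-odds. Define the *leak*
$$\Lambda_t=\sum_{t_0\le r<t}\frac\varepsilon r\,\big(\pi^{-3}_r(L_4)+\pi^{-3}_r(R_4)\big).$$
As long as $\Lambda_t\le1$, equation (2) shows that $x_t(s)$ is proportional, up to an absolutely bounded factor, to
$$\exp\Big(\sum_{X:\ s\text{ continues at }X_1}\nu_X\Big)\times\begin{cases}1&\text{if $s$ is standard,}\\ \rho&\text{otherwise.}\end{cases}$$
We assume $\Lambda_t\le 1$ for now and verify it in A.4.

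A score is *settled* if its absolute value is at least $K$. Take $K$ large and $\rho$ small. Then a settled score makes the action it favors as nearly certain as we wish. Likewise, if $\nu_Y$ is settled, then conditional on reaching $X_4$, player 3 almost certainly takes the action that standard strategies associate with the sign of $\nu_Y$. Call this the *prescribed* action.

By Lemma 5, we may fix $K,\rho,\varepsilon,\eta$, independently of $d_0$, so that the following statements hold with errors of at most $0.01$.

1. If $\nu_Y$ is settled, $\kappa_X$ has slope $1$ when $y_X^+$ is prescribed, and $-1$ when $y_X^-$ is.
2. If $\kappa_X\le-K$, then $\mu_X$ has slope $1$. If $\kappa_X\ge K$, its slope is in $[-2,-1]$, and equals $-1$ when $\nu_Y$ is settled and $y_X^+$ is prescribed.
3. The slope of $\nu_X$, divided by $p_t(X_1)$, is always in $[-1,1]$. It is $-1$ if $\mu_X\le-K$. It is $1$ if $\mu_X\ge K$ and $\kappa_X\le-K$.
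4. The slope of $\lambda_X$ is the expected value of $f_1$ in branch $X$ minus that in branch $Y$. In computing it, settled scores may be replaced by the actions they favor.

Below, $C$ and $O(1)$ are independent of $d_0$, $t_0$ and the stage.

### A.3 One stage of the cycle

A branch is *open* if its scores $(\nu,\mu,\kappa)$ are settled with signs $(+,+,-)$. It is *closed* if they are settled with signs $(-,-,+)$. Prescribing $y^+_X$ pushes $X$ toward the closed state, and prescribing $y_X^-$ pushes it toward the open state. So $L$ is pushed to match $R$, and $R$ is pushed to differ from $L$.

This produces four types of stage, in cyclic order. In each, one branch $X$ changes state.

| type | change in $X$ | state of $Y$ | gain in $f_1$ from choosing $X$, once $\mu_X$ has switched |
|---|---|---|---|
| 1 | $R$ closes | open | $f_1(h_R)-f_1(g_L)=4$ |
| 2 | $L$ closes | closed | $f_1(h_L)-f_1(o_R)=2$ |
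| 3 | $R$ opens | closed | $f_1(o_R)-f_1(o_L)=1$ |
| 4 | $L$ opens | open | $f_1(o_L)-f_1(g_R)=5$ |

**Lemma 6** *There is $M$ with the following property. Suppose that a stage starts with the branch states of its type, with all scores at most $21d$ in absolute value, and with $|\kappa_X|,|\mu_X|\ge0.9d$. Suppose also that $d$, $q=|\nu_X|$ and $q'=\lambda_Y$ are at least $M$. Then, after a duration $D\in[2d,Cd]$, the branches are in the states of the next type, and:*

*(i) at the end, $|\kappa_Y|,|\mu_Y|\ge0.9D$, $\ \lambda_X\ge q/2$ and $|\nu_Y|\ge q'/20$;*

*(ii) in a closing stage, $\lambda_Y\ge2d$ at some time, and $|\nu_Y|\ge d$ at the end;*

*(iii) $\min(\lambda_X,\mu_X,\kappa_X)\le-d/10$ throughout, and $\min(\mu_X,\kappa_X)\le-d/10$ at the end;*

*(iv) $\mu_Y$ and $\kappa_Y$ keep their signs, and their absolute values never fall below their initial ones.*

**Proof.** Measure time $\theta$ from the start of the stage. Let $\theta_1,\theta_2,\theta_3$ be the first times at which $\kappa_X,\mu_X,\nu_X$, respectively, are unsettled.

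Until $\theta_3$, rules 1 to 3 move all three scores of $Y$ away from zero. The speed is at least $0.99$ for $\kappa_Y$ and $\mu_Y$, and at least $0.99\,p_t(Y_1)$ for $\nu_Y$. In particular $\nu_Y$ stays settled, and $\kappa_X$ moves steadily in the direction of its new sign, at a speed within $0.01$ of 1.

*The score $\nu_X$ waits until $\theta_2$.* In an opening stage it moves away from zero until then, by rule 3. In a closing stage, as long as $\nu_X$ and $\mu_X$ are settled, branch $X$ is worth a mixture of $g_X,y_X^-,y_X^+$ to player 1. The payoff table shows that $Y$ is better by at least 2. So $\lambda_X\le-\theta$, the time integral of $p_t(X_1)\le e^{1+\lambda_X}$ is bounded, and $\nu_X$ changes by $O(1)$. In both cases $|\nu_X|\ge q-O(1)$ until $\theta_2$.

*The scores $\kappa_X$ and $\mu_X$ switch.* We have $\theta_1\ge0.88d$. Until $\theta_1$, $\mu_X$ moves away from zero at speed at least $0.99$, so $|\mu_X|\ge1.77d$ at $\theta_1$. After a further time $O(1)$, $\kappa_X$ is settled with its new sign. From then on $\mu_X$ moves in the direction of its own new sign, at a speed within $0.01$ of 1. Hence
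$$\theta_2-\theta_1\ge1.7d,\qquad 2.5d\le\theta_2\le Cd.$$
At time $\theta_2+O(1)$, $\mu_X$ is settled with its new sign. In a closing stage, $\lambda_Y\ge2d$ at $\theta_2$.

*The root and $\nu_X$ switch.* From $\theta_2+O(1)$ until $\theta_3$, $\lambda_X$ rises at speed at least $0.99$, by the last column of the stage table. Before $\lambda_X$ reaches $K$, the integral of $p_t(X_1)$ over this interval is bounded, so $|\nu_X|$ loses only $O(1)$. Afterwards $\nu_X$ approaches zero at a speed between $0.9$ and $1.01$. Thus $\theta_3\le Cd$ and $\theta_3-\theta_2\ge0.9q$, and $\lambda_X\ge0.9q$ at $\theta_3$.

Before this, the root was settled on $Y$ for a time at least $(q'-K)/10$, and for a time at least $\theta_2$ in a closing stage. So at $\theta_3$ we have $|\nu_Y|\ge q'/11-O(1)$, and $|\nu_Y|\ge2d$ in a closing stage.

All scores other than $\nu_X$ are therefore far beyond the threshold $K$ at $\theta_3$, when $M$ is large. They stay settled during the time $O(1)$ that $\nu_X$ needs to become settled with its new sign. The stage ends at that moment, $D=\theta_3+O(1)$. This proves (i), (ii) and (iv).

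*Proof of (iii) for an opening stage.* Until $\theta_1$, $\mu_X\le-0.9d$. At time $\theta_1+\tau$,
$$\mu_X\le-1.7d+10\tau,\qquad\kappa_X\le-0.99\tau+O(1).$$
One of these is always at most $-d/10$. The second is at the end, since then $\tau\ge1.7d$.

*Proof of (iii) for a closing stage.* Until time $0.4d$, $\kappa_X\le-0.4d$. From then until $\theta_2$, $\lambda_X\le-0.4d$. At time $\theta_2+\tau$,
$$\lambda_X\le-2d+10\tau,\qquad\mu_X\le-0.99\tau+O(1).$$
Again one of these is always at most $-d/10$. At the end $\lambda_X>0$, so $\tau\ge d/5$ and $\mu_X\le-d/10$. **QED**

### A.4 Iteration

At $t_0$ the hypotheses of Lemma 6 hold for a stage of type 1, with $d=q=q'=d_0$. Number the stages from 0. Let $d_{k+1}$ be the duration of stage $k$, and apply the lemma to stage $k$ with $d=d_k$. Its hypotheses are inherited, for the following reasons.

- Since $d_{k+1}\ge2d_k$, the scores at the start of stage $k$ are at most $d_0+10(d_1+\dots+d_k)\le21d_k$ in absolute value.
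- The lower bounds on $|\kappa_X|$ and $|\mu_X|$ come from (i).
- By (i) and (ii), $q'_{k+1}\ge q_k/2$ and $q_{k+1}\ge q'_k/20$, while $q_{k+1}\ge d_0$ after each of the two closing stages of a cycle. Hence $q_k,q_k'\ge d_0/80$ for all $k$, and it suffices to take $d_0\ge80M$.

It remains to bound the leak. Put $d_{-1}=d_0$. By (iii) and (iv), throughout stage $k$ each branch $X$ satisfies $\min(\lambda_X,\mu_X,\kappa_X)\le-d_{k-1}/10$. Therefore
$$\pi_t^{-3}(X_4)\le e^{1-d_{k-1}/10}.$$
The stage lasts at most $C^2d_{k-1}$. So, up to the first time at which it would exceed 1, the leak is at most
$$2eC^2\sum_{k\ge0}d_{k-1}e^{-d_{k-1}/10}.$$
Since $d_k\ge2^kd_0$, this is less than $1/2$ for large $d_0$. The leak thus never exceeds 1, and the stages follow one another forever on the event of Lemma 4.

By (ii), $\lambda_L$ reaches $2d_k$ in stages of type 1, and $-2d_k$ in stages of type 2. So $p_t(L_1)$ has upper limit 1 and lower limit 0. Apart from its initial value, the index of each branch at the root lies between 1 and $1+9\varepsilon$ times the number of plays of that branch. The empirical frequency of $L$ therefore has the same upper and lower limits. **QED**

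## References

[1] Beggs, A. W. (2005). "On the convergence of reinforcement learning," *Journal of Economic Theory*, **122**, 1-36.

[2] Cressman, R. (2003). *Evolutionary Dynamics and Extensive Form Games*, MIT Press.

[3] Cressman, R., and Schlag, K. H. (1998). "The dynamic (in)stability of backwards induction," *Journal of Economic Theory*, **83**, 260-285.

[4] Erev, I., and Roth, A. E. (1998). "Predicting how people play games: reinforcement learning in experimental games with unique, mixed strategy equilibria," *American Economic Review*, **88**, 848-881.

[5] Gaunersdorfer, A., and Hofbauer, J. (1995). "Fictitious play, Shapley polygons, and the replicator equation," *Games and Economic Behavior*, **11**, 279-303.

[6] Hofbauer, J., Sorin, S., and Viossat, Y. (2009). "Time average replicator and best-reply dynamics," *Mathematics of Operations Research*, **34**, 263-269.

[7] Hopkins, E., and Posch, M. (2005). "Attainability of boundary points under reinforcement learning," *Games and Economic Behavior*, **53**, 110-125.

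[8] Jehiel, P., and Samet, D. (2005). "Learning to play games in extensive form by valuation," *Journal of Economic Theory*, **124**, 129-148.

[9] Laslier, J.-F., Topol, R., and Walliser, B. (2001). "A behavioral learning process in games," *Games and Economic Behavior*, **37**, 340-366.

[10] Laslier, J.-F., and Walliser, B. (2002). "A reinforcement learning process in extensive form games," working paper, version of June 27.

[11] Pak, M., and Xu, B. (2016). "Generalized reinforcement learning in perfect-information games," *International Journal of Game Theory*, **45**, 985-1011.
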